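# Learning Nash Equilibria of Unknown Two-Player Games with Mean-Based Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A *mean-based algorithm* (MBA) with rate $\gamma_T$ gives probability at most $\gamma_T$ to any action whose average reward trails the leader's by more than $\gamma_T$. MBAs built for a known game can converge to any of its Nash equilibria, whereas standard game-independent MBAs can cycle. We ask whether MBAs can learn equilibria of games they do not know. Consider two players with $m$ actions each, who share a clock but observe only noisy vectors of their own payoffs. For any $\beta>0$, we construct one pair of no-regret MBAs that converges to the set of Nash equilibria in every such game with probability at least $1-\beta$. Its rate is $O(T^{-c})$ with $c=4^{-(m+1)}$. We then show that the exponent must be exponentially small. For $m\ge110$ and Bernoulli noise, any pair of MBAs with $c>2^{2-m/36}$ stays away from equilibrium in some game with probability nearly $1/2$, even if the players share all observations. The optimal exponent is therefore $2^{-\Theta(m)}$. We also show that, for $m\ge20$, deterministic continuous MBAs of any rate fail on an open set of games even without noise. Finally, for $m\ge11$, success with probability one under Bernoulli noise is impossible for MBAs but possible for weak mean-based algorithms.

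## 1 Introduction

Predictions about markets run by learning algorithms are most useful when they depend on a shared property of the algorithms rather than on their code. One widely used property is to be *mean-based* [4], that is, to rarely play actions that have done clearly worse than the best action so far. Fictitious play (FP) and follow-the-regularized-leader (FTRL), including Hedge, have this property. Galgana [12] recently showed that in a two-player game, the points to which the empirical frequencies of MBAs can converge are exactly the Nash equilibria. This leaves a gap between two kinds of MBAs:

- Those that attain a given equilibrium follow a schedule computed from the game in advance,
- Those in standard use need no such knowledge, but can cycle forever, as FP does in Shapley's game [26].

The usual remedy for cycling is to search, trying new strategies until an equilibrium is found [11, 13]. An MBA cannot do this freely, because every new strategy must be nearly optimal against the entire past. Its freedom shrinks as $\gamma_T\to0$, and under noise it must give up that freedom before it knows the game exactly. This leads to our main question:

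*Can mean-based algorithms learn a Nash equilibrium of every unknown game, and if so, how quickly may their tolerance $\gamma_T$ vanish?*

### 1.1 Contributions

We answer both parts for two-player $m\times m$ games with noisy full-information feedback (Table 1). We say that an MBA has *exponent* $c$ if $\gamma_T=O(T^{-c})$.

**Learning every game.** For any $\beta>0$, one pair of no-regret MBAs with exponent $4^{-(m+1)}$ learns every game, including degenerate ones, with probability at least $1-\beta$ (Theorem 1). Convergence holds in the last iterate and in time average. The players observe neither each other's actions nor each other's payoffs, although they share a clock and a signaling convention. Since they cannot jump between equilibria, they commit only to sets of approximate equilibria with positive fixed-point index, which later data cannot destroy.

**The optimal rate.** Under Bernoulli noise, no pair of MBAs with exponent above $2^{2-m/36}$ learns every game with probability $2/3$ once $m\ge110$ (Theorem 2). The optimal exponent is thus $2^{-\Theta(m)}$ (Corollary 1), and no fixed polynomial rate works for all sizes. The bound allows unlimited memory, computation, shared randomness, and communication. It rules out eventual convergence, rather than only fast convergence.

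**Continuity and certainty.** Two other features of our algorithm are also necessary. For $m\ge20$, deterministic MBAs that depend continuously on their rewards fail on an open set of games, at any rate and without noise (Theorem 3). For $m\ge11$, no MBAs succeed with probability one under Bernoulli noise (Proposition 1). The *weak mean-based algorithms* (WMBAs) of [12] escape this last barrier (Proposition 2).

Table 1: Which algorithms learn every $m\times m$ game. Here $\beta>0$ is arbitrary.

| Algorithms | Feedback | Outcome | Result |
|---|---|---|---|
| Some no-regret MBAs, exponent $4^{-(m+1)}$ | any unbiased | learn with probability $\ge1-\beta$ | Theorem 1 |
| All MBAs with exponent $>2^{2-m/36}$, $m\ge110$ | Bernoulli | fail in some game with probability $\ge\frac12-\beta$ | Theorem 2 |
| All deterministic continuous MBAs, $m\ge20$ | exact | fail on an open set of games | Theorem 3 |
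| All MBAs, $m\ge11$ | Bernoulli | fail in some game with positive probability | Proposition 1 |
| Some WMBAs | any unbiased | learn with probability one | Proposition 2 |

## 2 Related Work

**Mean-based learning.** MBAs concentrate on rationalizable actions [2], and their convergence to equilibrium has been established in particular auctions [8, 10]. Our starting point is [12], which attains equilibria through game-specific schedules and asks what survives with less coordination or less feedback. We reuse its device of falling back to FTRL. Under adversarial bandit feedback, the rate of a single MBA cannot be $o(T^{-1/2})$ [9]. Our bound instead concerns the rates compatible with convergence in games. Under a different definition of mean-based, monotone algorithms with optimal regret cannot converge almost surely in the last iterate in competitive $2\times2$ games [24]. We assume neither monotonicity nor a regret bound, and we exclude convergence even of time averages.

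**Uncoupled learning.** Regret testing approaches Nash play from a player's own payoffs [11, 13], but it restarts from arbitrary strategies and so is not mean-based. Sending messages through actions [15] and combining self-play convergence with a fallback rule [5] are established techniques. The difficulty here is to reach the equilibrium after the messages have been exchanged. Earlier impossibility theorems concern uncoupled differential equations [16] or continuous dynamics required to converge in a stable way from all initial states [23, 27], and complexity barriers have also been proposed [3]. Our barriers let the algorithms choose their initial state and use the whole history.

**Index theory and long paths.** Essential components go back to [20], and the index of a component constrains its dynamic stability [7]. Exponentially long pivoting paths are known for the Lemke–Howson algorithm [25]. Our counter plays a similar role, but it must delay every mean-based trajectory. We also use the generalized matching pennies of [6], negative-feedback oscillators as in [14, 19], and the continuous-time view of FP [1].

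## 3 Model

**Game.** Each player $i\in\{1,2\}$ has $m\ge2$ actions. A game $G$ specifies the payoff $u_i(a,b)\in[0,1]$ of playing $a$ against $b$, extended linearly to mixed strategies. The *gap* of $a$ against $q$ is
$$\delta_i(a,q)\doteq\max_{a'}u_i(a',q)-u_i(a,q).$$
We write $\mathrm{NE}(G)$ for the set of Nash equilibria.

**Learning.** In round $t$, player $i$ chooses a mixed strategy $p_{i,t}$ and observes a reward vector $r_{i,t}\in[0,1]^m$. Feedback is *unbiased* if $r_{i,t}$ has conditional mean $u_i(\cdot,p_{-i,t})$ given the past. This includes observing one's payoffs against the opponent's sampled action. Feedback is *exact* if $r_{i,t}$ equals its mean, as in [12], and *Bernoulli* if all $2m$ coordinates are conditionally independent Bernoulli variables.

A *learning algorithm* maps a player's own reward history to its next strategy. For the barriers, we also allow *pooled* algorithms, which depend measurably on both reward histories and a shared random seed.

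**Empirical strategies.** Bars denote averages over the first $T$ rounds. We write $\mathbf p_T\doteq(p_{1,T},p_{2,T})$ and $\bar{\mathbf p}_T\doteq(\bar p_{1,T},\bar p_{2,T})$. The *observed gap* is $\hat\delta_{i,T}(a)\doteq\max_{a'}\bar r_{i,T}(a')-\bar r_{i,T}(a)$.

**Definition 1** (Mean-based algorithm [4, 12]). An algorithm is an MBA with nonincreasing rate $\gamma_T\to0$ if, on every history,
$$\hat\delta_{i,T}(a)>\gamma_T\implies p_{i,T+1}(a)\le\gamma_T.$$

**Definition 2** (Weak mean-based algorithm [12]). An algorithm is a WMBA if, on every history, $\liminf_T\hat\delta_{i,T}(a)>0$ implies $\bar p_{i,T}(a)\to0$.

An algorithm has *no regret* if $\limsup_T\mathrm{Reg}_T/T\le0$ on every history, where $\mathrm{Reg}_T\doteq\max_a\sum_{t\le T}\big(r_{i,t}(a)-\langle p_{i,t},r_{i,t}\rangle\big)$.

**Definition 3** (Learning and failure). The players *learn* $G$ if $\mathrm{dist}(\bar{\mathbf p}_T,\mathrm{NE}(G))\to0$. They *fail* if this distance has a positive lower limit.

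## 4 Guarantees

We first show that the mean-based condition is compatible with learning every game.

**Theorem 1.** *For every $m\ge2$ and $\beta>0$, there is a pair of no-regret MBAs with exponent $4^{-(m+1)}$ such that the following holds in every $m\times m$ game and under every unbiased feedback. With probability at least $1-\beta$, both $\mathbf p_T$ and $\bar{\mathbf p}_T$ approach a single connected component of $\mathrm{NE}(G)$, and this component has positive index.*

The players work in epochs. Each epoch begins with small probes, through which they estimate their payoffs and exchange the estimates. It would be natural to then play an equilibrium of the estimated game, but that equilibrium may be far from every equilibrium of the next estimate, and an MBA cannot jump.

The players therefore consider the connected components of the set of approximate equilibria, and choose one with positive index. By additivity of the index, it contains such a component for every later, more accurate estimate (Lemma 1). A component consists of at most $4^m$ polytopes, and an MBA with tolerance $\varepsilon$ can cross one polytope while time grows by a factor $1/\varepsilon$. This determines the exponent. When one player's payoffs barely depend on the other's action, messages cannot be decoded, but then all approximate equilibria are connected and no commitment is needed (Lemma 2). We give the proof in Section A.

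## 5 Barriers

We now show that the slow rate, the discontinuous decisions, and the failure probability in Theorem 1 are all unavoidable. Each proof uses an *alarm*, a small part of the game that cycles forever if some frequency is forced to vanish starting from a substantial level (Lemma 5).

### 5.1 Rate

**Theorem 2.** *Let $L\ge5$, $m\ge18L+20$, and $c>2^{(1-L)/2}$. For every pair of pooled MBAs with exponent $c$ and every $\beta>0$, there is an $m\times m$ game in which, under Bernoulli feedback, they fail with probability at least $\frac12-\beta$.*

Already for $m=110$, this excludes every MBA with exponent above $1/4$, and so every algorithm that drops trailing actions as quickly as Hedge with learning rate $T^{-1/2}$.

To prove Theorem 2, we hide one bit in a payoff difference of size $\eta$. Each value of the bit has its own binary counter, and at most one counter can be prepared in advance. An alarm is triggered unless the correct counter finishes before the tolerance falls to about $\eta$. The players can learn the bit only after about $\eta^{-2}$ rounds, and each of the counter's $2^{L-1}$ steps multiplies time by the inverse tolerance. With a large exponent, they run out of tolerance first (Section C.1).

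Let $c^*(m)$ be the supremum of the exponents of pairs of MBAs that learn every $m\times m$ game with probability at least $2/3$ under every unbiased feedback. Theorem 1 and Theorem 2 with $L=\lfloor(m-20)/18\rfloor$ determine its order.

**Corollary 1.** *For $m\ge110$, we have $4^{-(m+1)}\le c^*(m)\le2^{2-m/36}$.*

### 5.2 Continuity

Call a deterministic pair of algorithms *continuous* if, under exact feedback, each $\mathbf p_t$ is a continuous function of the game. This holds whenever each strategy is continuous in the reward history, as for Hedge and its optimistic variants. It also allows the players to be told the game, provided they use one rate for all games.

**Theorem 3.** *For $m\ge20$, every continuous pair of MBAs fails, under exact feedback, on a nonempty open set of $m\times m$ games.*

We use a path of games along which the equilibrium set folds back on itself. A continuous algorithm must cut across the fold, which triggers an alarm (Section C.2).

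### 5.3 Probability One

Our last two results separate the per-round condition of Definition 1 from the long-run condition of Definition 2.

**Proposition 1.** *For $m\ge11$, every pair of pooled MBAs fails with positive probability in some $m\times m$ game under Bernoulli feedback.*

**Proposition 2.** *For every $m\ge2$, some pair of WMBAs learns every $m\times m$ game with probability one under every unbiased feedback.*

One long stretch of misleading noise can trap an MBA permanently. A WMBA may keep using an action that led recently, which is enough to recover (Section C.3).

## 6 Discussion

Being mean-based does not prevent two players from learning Nash equilibria, but being decisive or continuous does. In particular, no choice of regularizer, predictor, or initialization makes a deterministic continuous MBA converge in all games of size $m\ge20$. The guarantee of Theorem 1 is an existence result: its algorithm relies on a signaling convention, and we make no claim of computational efficiency.

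We leave three questions open. The first is the base of the exponential in Corollary 1. The second is whether Theorem 1 extends to bandit feedback. The third concerns three or more players, for whom sets of approximate equilibria are no longer unions of polytopes and empirical play is correlated across rounds.

# Appendix

Section A proves Theorem 1. Section B builds the games used for the barriers, and Section C proves the results of Section 5. Each main result is repeated before its proof.

**Notation.** We use the $\ell_1$ norm for strategies, its maximum over players for profiles, and the largest absolute entry for games. The gap $\delta_i(a,q)$ is 1-Lipschitz in $q$ and 2-Lipschitz in the game. Let $\xi_{i,t}\doteq r_{i,t}-u_i(\cdot,p_{-i,t})$ be the noise. By Azuma's inequality, the probability that
$$\Big|\sum_{t\le T}\xi_{i,t}(a)\Big|\le T^{2/3}\quad\text{and}\quad\Big|\sum_{t\le T}\langle p_{i,t},\xi_{i,t}\rangle\Big|\le T^{2/3}\qquad\text{for all }i,a\tag{1}$$
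holds for all $T\ge T_0$ tends to one as $T_0\to\infty$, uniformly over games and algorithms. Under (1), $\hat\delta_{i,T}(a)$ is within $2T^{-1/3}$ of $\delta_i(a,\bar p_{-i,T})$.

## A Guarantees

### A.1 Approximate Equilibria

For $\alpha\ge0$ and nonempty action sets $S_1,S_2$, consider the polytope of profiles $\mathbf x$ with
$$\operatorname{supp}x_i\subseteq S_i\quad\text{and}\quad\delta_i(a,x_{-i})\le\alpha\ \text{ for all }a\in S_i\qquad(i=1,2).\tag{2}$$
Let $W(G,\alpha)$ be the union of these at most $4^m$ polytopes. It is compact and decreases to $W(G,0)=\mathrm{NE}(G)$ as $\alpha\downarrow0$. Moreover,
$$\|G-G'\|\le\omega\implies W(G,\alpha)\subseteq W(G',\alpha+2\omega).\tag{3}$$
The polytopes in one connected component have a connected intersection graph. Hence any two points of a component are joined by a *walk* $\mathbf z^0,\dots,\mathbf z^J$ with $J\le4^m$, in which consecutive points share a polytope.

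The equilibria of $G$ are the fixed points of the continuous map that sends each $x_i$ to the projection of $x_i+u_i(\cdot,x_{-i})$ onto the simplex. Let $W\supseteq\mathrm{NE}(G)$ be compact with finitely many components. For a component $K$, let $\mathrm{ind}_G(K)$ be the fixed-point index of this map on a neighborhood of $K$ whose closure misses the other components. We use three standard properties [21]:

- The indices of the components sum to one.
- If $\mathrm{NE}(G)\subseteq W'\subseteq W$, with $W'$ of the same kind, then $\mathrm{ind}_G(K)$ is the sum of the indices of the components of $W'$ inside $K$.
- The index is constant along any segment of games whose equilibria all lie in $W$.

We define the index of a component of $W(\hat G,3\omega)$ using $\hat G$, so it can be determined from the estimate $\hat G$ alone.

**Lemma 1.** *If $\|\hat G-G\|\le\omega$, then every component of $W(\hat G,3\omega)$ has the same index under $G$ and $\hat G$, and some component has positive index. If also $\|\hat G'-G\|\le\omega'\le\omega/5$, then every positive-index component of $W(\hat G,3\omega)$ contains a positive-index component of $W(\hat G',3\omega')$.*

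*Proof.* By (3), $W(\hat G,3\omega)$ contains the equilibria of every game on the segment from $\hat G$ to $G$. The first claim follows from the first and third properties. Again by (3),
$$W(\hat G',3\omega')\subseteq W(G,5\omega')\subseteq W(\hat G,3\omega),$$
so the second claim follows from additivity under $G$. $\square$

The *sensitivity* of player $i$ is $\sigma_i\doteq\max_{a,b,b'}|u_i(a,b)-u_i(a,b')|$. Changing the opponent's strategy changes player $i$'s gaps by at most $2\sigma_i$.

**Lemma 2.** *For each $i$, $W(G,\alpha)$ lies in a connected subset of $W(G,\alpha+4\sigma_i)$.*

*Proof.* Take $i=2$. Let $Y$ be the face spanned by player 2's actions with gap at most $\alpha+2\sigma_2$ against action 1. Consider the profiles with $x_2\in Y$ and $\delta_1(a,x_2)\le\alpha$ for all $a\in\operatorname{supp}x_1$. This compact set lies between the two sets in the statement. It projects onto the connected set $Y$ with nonempty convex fibers, so it is connected. $\square$

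### A.2 The Protocol

**Fallback.** *Euclidean FTRL* plays the maximizer of $\langle\sum_{\tau\le t}r_{i,\tau},p\rangle-\frac{\sqrt t}{2}\|p\|_2^2$ in round $t+1$. By [12, Lemma 1], if a player uses it after an arbitrary round $s\ge1$, then on every reward history and for all $T\ge s$,
$$\hat\delta_{i,T}(a)>T^{-1/2}\implies p_{i,T+1}(a)=0,\qquad\mathrm{Reg}_T\le\mathrm{Reg}_s+(m+\tfrac12)\sqrt T.\tag{4}$$

**Epochs.** Let $D\doteq4^m+2$ and $c\doteq1/(2D)\ge4^{-(m+1)}$. Let $1/\varepsilon_0$ be a large integer, depending on $m$ and $\beta$, and set
$$\varepsilon_{k+1}\doteq\varepsilon_k^2,\qquad T_k\doteq\varepsilon_k^{-D}.$$
Epoch $k\ge0$ consists of the rounds $T_k<t\le T_{k+1}$. It has $D$ *stages*, the $j$th ending in round $T_k\varepsilon_k^{-j}$. Within epoch $k$, we abbreviate $\varepsilon\doteq\varepsilon_k$ and $\omega\doteq\varepsilon_{k+1}$. Its rounds satisfy $\varepsilon\le t^{-c}$ and $t^{-1/3}\le\varepsilon^6$. Both players use action 1 through round $T_0$, and $\mathbf z_k$ denotes the profile played in round $T_k$.

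**Exchanging estimates.** Each epoch opens with an *exchange*, divided into *frames* of $m+1$ blocks numbered $0,\dots,m$. Each block has $\varepsilon^{-7}$ rounds. In a frame, player $i$ is either *silent* and plays $z_{k,i}$ throughout, or it *sweeps*. A sweeping player uses $z_{k,i}$ in block 0, and in block $b\ge1$ it mixes $z_{k,i}$ with probability $\varepsilon$ of action $b$. From its average reward vectors $R_0,\dots,R_m$ in the blocks, each player computes
$$\tilde u(a,b)\doteq\frac{R_b(a)-(1-\varepsilon)R_0(a)}{\varepsilon},\qquad\tilde\sigma\doteq\max_{a,b,b'}|\tilde u(a,b)-\tilde u(a,b')|.$$

In the first frame, both players sweep. Each rounds its $\tilde u$ to the nearest multiples of $\omega$ in $[0,1]$, and the two rounded tables form $\hat G_k$. A player is *ready* if $\tilde\sigma\ge\omega$ in this frame.

Each player then sends, one bit per frame, whether it is ready, its rounded table, and one action in the support of $z_{k,i}$. It sweeps for 1 and stays silent for 0. A ready player decodes 1 exactly when $\tilde\sigma\ge\omega/2$. For small $\varepsilon_0$, the exchange has at most $1/\varepsilon$ blocks, and so at most $\varepsilon^{-8}\le\varepsilon T_k$ rounds.

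The *good event* is that (1) holds for all $T\ge T_0$, and that the average noise in every coordinate of every block is at most $\varepsilon^3/20$ in absolute value. Each block condition fails with probability at most $2e^{-1/(800\varepsilon)}$, so the good event has probability at least $1-\beta$ for small $\varepsilon_0$.

On this event, $\tilde u(a,b)$ is within $\omega/10$ of $u_i(a,b)$ if the opponent sweeps, and of $u_i(a,z_{k,-i})$ if it is silent. Hence $\|\hat G_k-G\|\le\omega$, and
$$i\text{ ready}\implies\sigma_i\ge0.8\,\omega,\qquad i\text{ not ready}\implies\sigma_i\le1.2\,\omega.\tag{5}$$
A ready player sees $\tilde\sigma\ge0.6\,\omega$ after a sweep and $\tilde\sigma\le0.2\,\omega$ after silence, so it decodes correctly. By (5), it is also ready in all later epochs. Call the epoch *active* if both players are ready, and *passive* otherwise. Both players know which case holds, since a ready player has decoded the other's status and a player that is not ready knows its own.

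**Passive epochs.** After the exchange, a player that is not ready selects its lowest-indexed action with observed gap at most $\omega$ and holds it for the rest of the epoch. A ready player runs Euclidean FTRL through stage 2, and then holds an action that leads at that time.

**Active epochs.** Both players know $\hat G_k$. They also know $\mathbf z_k$, which either was computed by both in the previous epoch or is pure and has just been sent. By a common rule, they select a walk in $W(\hat G_k,11\varepsilon)$ from $\mathbf z^0=\mathbf z_k$ to a point $\mathbf z^J$ in a positive-index component of $W(\hat G_k,3\omega)$. After the exchange, they play $\mathbf z^{\min\{j,J\}}$ in stage $j$. In epoch 0, they skip the walk and play such a final point directly.

**The algorithm.** Let $\gamma_T\doteq\min\{1,CT^{-c}\}$ for a large constant $C\ge17/\varepsilon_0$. Each player follows the protocol until its prescription is undefined, its prescription would violate Definition 1, or $\mathrm{Reg}_T>\gamma_TT$. It then switches permanently to Euclidean FTRL. By (4), this is a no-regret MBA with rate $\gamma_T$ on every history.

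### A.3 Proof of Theorem 1

**Theorem 1.** *For every $m\ge2$ and $\beta>0$, there is a pair of no-regret MBAs with exponent $4^{-(m+1)}$ such that, in every $m\times m$ game and under every unbiased feedback, with probability at least $1-\beta$, both $\mathbf p_T$ and $\bar{\mathbf p}_T$ approach a single positive-index component of $\mathrm{NE}(G)$.*

*Proof.* We work on the good event and show inductively that neither player ever switches. Since $\gamma_T=1$ for $T\le T_1$, nobody switches in epoch 0.

*Invariant.* We claim that for $k\ge1$,
$$\mathbf z_k\in W(G,5\varepsilon_k),\qquad\|\bar{\mathbf p}_{T_k}-\mathbf z_k\|\le2\varepsilon_k.\tag{6}$$
The second part holds because the final profile of each epoch is played throughout its last two stages. After an active epoch, the first part follows from (3).

In a passive epoch, (5) shows that the action held by a player that is not ready has gap at most $\omega+2\varepsilon^6+2.4\,\omega\le4\omega$ against every strategy. From the end of stage 2 on, that player's empirical frequencies are within $4\omega$ of this action. The leader selected by a ready opponent therefore has gap at most $5\omega$ against it. This proves (6).

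*The walk exists.* Let epoch $k\ge1$ be active. By (3),
$$W(G,10\varepsilon)\subseteq W(\hat G_k,11\varepsilon)\subseteq W(G,12\varepsilon).$$
If epoch $k-1$ was active, then $\mathbf z_k$ lies in a positive-index component $K$ of $W(\hat G_{k-1},3\varepsilon)$. This set is connected and lies in $W(G,5\varepsilon)$, and by Lemma 1 it contains a positive-index component of $W(\hat G_k,3\omega)$.

If epoch $k-1$ was passive, then $\sigma_i\le1.2\,\varepsilon$ for some $i$. By Lemma 2, a connected subset of $W(G,10\varepsilon)$ contains $W(G,5\varepsilon)$, and hence both $\mathbf z_k$ and all of $W(\hat G_k,3\omega)$. In either case a walk exists.

*The mean-based condition.* Let $k\ge1$. During the exchange, $\bar{\mathbf p}_T$ stays within $2\varepsilon$ of $\mathbf z_k$. Actions in the support of $\mathbf z_k$ thus have observed gap at most $8\varepsilon$, and other actions have probability at most $\varepsilon$.

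In an active epoch, each stage ends with $\bar{\mathbf p}_T$ within $4\varepsilon$ of the profile just played. During stage $j\le J$, the empirical profile is therefore within $4\varepsilon$ of the segment $[\mathbf z^{j-1},\mathbf z^j]$, and afterwards it is within $4\varepsilon$ of $\mathbf z^J$. Each such segment lies in one polytope (2). Every action played then has true gap at most $12\varepsilon+4\varepsilon$ against the opponent's empirical frequencies, and observed gap at most $17\varepsilon$.

In a passive epoch, held actions have observed gap at most $10\omega$ by the bounds above, and FTRL obeys (4). Since $\gamma_T\ge17\varepsilon$ during the epoch, Definition 1 is never violated.

*Regret.* In every round $t>T_1$ in which a player is not running FTRL, the preceding bounds show that its strategy is a $12\varepsilon$-best response to the opponent's current strategy, where $\varepsilon\le t^{-c}$. Each epoch consists of at most two intervals of such rounds and one interval of FTRL. By (1), noise adds at most $4T^{2/3}$ to the regret on each interval of the first kind. Together with (4), we obtain
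$$\mathrm{Reg}_T\le T_1+24\,T^{1-c}+O(mT^{2/3}\log T),$$
which is at most $CT^{1-c}$ for large $C$. Since also $\mathrm{Reg}_T\le T$, nobody switches.

*Convergence.* Suppose some epoch is active, so that all later ones are. In these epochs, $\mathbf p_T$ and $\bar{\mathbf p}_T$ are within $4\varepsilon_k$ of a path in $W(G,12\varepsilon_k)$, and the paths of consecutive epochs are joined. Choose disjoint open neighborhoods of the finitely many components of $\mathrm{NE}(G)$. They eventually cover $W(G,12\varepsilon_k)$, so the paths stay in one of them and approach its component $K^*$. For large $k$, the positive-index component of $W(\hat G_k,3\varepsilon_{k+1})$ containing $\mathbf z_{k+1}$ lies in that neighborhood, so it contains no equilibria outside $K^*$. By additivity, $K^*$ has positive index.

If no epoch is active, then some player $i$ is never ready, and $\sigma_i=0$ by (5). Apart from probes, it eventually always holds its lowest-indexed optimal action $b$. Apart from probes, the opponent uses only actions with vanishing observed gap, so it eventually uses only best responses to $b$. Thus $\mathbf p_T$ and $\bar{\mathbf p}_T$ approach $\mathrm{NE}(G)$, which is connected by Lemma 2 and so has index one. $\square$

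## B Circuits

### B.1 Games and Paths

A *circuit* has $n$ *variables*, each with one or more *on-moves* and one or more *off-moves*. Both players have the set of all moves as their action set. For a strategy and a variable $X$, the *masses* $X^+$ and $X^-$ are $n$ times the total probability of its on-moves and off-moves. Each move has a *score*, an affine function of the **opponent's** masses.

The *raw payoff* of a move of $X$ is its score plus $M(X^++X^-)$ for player 1, and its score minus $M(X^++X^-)$ for player 2, again using the opponent's masses. Dividing by a large constant and adding $1/2$ gives a game with payoffs in $[1/4,3/4]$. Our circuits depend on bounded parameters, and we choose $M$ and the scaling once for all parameter values. To reach exactly $m$ actions, we duplicate an off-move of an alarm (Section B.2).

An *$\varepsilon$-path* is a Lipschitz curve of profiles with $\dot x_i=p_i(s)-x_i$ almost everywhere. Here the strategy $p_i(s)$ must give total probability at most $\varepsilon/n$ to the moves whose raw payoff against $x_{-i}(s)$ is more than $\varepsilon$ below the best. Play defines such a curve in logarithmic time through
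$$x_i(s)\doteq e^{-s}\int_0^{e^s}p_{i,\lceil t\rceil}\,dt,\qquad\text{so that }\mathbf x(\log T)=\bar{\mathbf p}_T.$$

**Lemma 3.** *Suppose both players use MBAs with rate $\gamma$, and $|\bar r_{i,T'}(a)-u_i(a,\bar p_{-i,T'})|\le\rho$ for all $i$, $a$, and $T'\ge T$. Then from time $\log T$ on, $\mathbf x$ is an $\varepsilon$-path with $\varepsilon=C(\gamma_T+\rho+1/T)$, where $C$ depends only on $m$, $n$, and the scaling.*

*Proof.* For $T'<e^s\le T'+1$, we have $\dot x_i=p_{i,T'+1}-x_i$ and $\|\mathbf x(s)-\bar{\mathbf p}_{T'}\|\le2/T$. A move with gap above $\gamma_T+2\rho+2/T$ against $x_{-i}(s)$ therefore has observed gap above $\gamma_{T'}$. Such moves have total probability at most $m\gamma_T$. $\square$

Let $\kappa\doteq10^{-5}$. A profile is *balanced* if $|X^++X^--1|\le\kappa$ for both players and all variables.

**Lemma 4.** *Given $n$ and a bound $F$ on the absolute scores, there are $M$, $\tau$, and $\bar\varepsilon\in(0,10^{-12}]$ such that every $\bar\varepsilon$-path is balanced from time $\tau$ after its start. In particular, every equilibrium is balanced.*

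*Proof.* Let $y_i(X)$ be the probability that $x_i$ gives to the moves of $X$. Consider the zero-sum game in which both players name a variable and player 1 wins if they match. The pair $(y_1,y_2)$ follows its best-response dynamics approximately: all but $\bar\varepsilon$ of the probability goes to $(2F+\bar\varepsilon)/(nM)$-best responses.

Along exact solutions, the duality gap $\max_Xy_2(X)-\min_Xy_1(X)$ decays at least as fast as $e^{-s}$ [17]. Every $y_i(X)$ is within $n$ times this gap of $1/n$. Choose $\tau$ with $n^2e^{-\tau}<\kappa/2$. As $M\to\infty$ and $\bar\varepsilon\to0$, approximate solutions on $[0,\tau]$ have uniformly convergent subsequences by the Arzelà–Ascoli theorem. Their limits are exact solutions, because the best-response correspondence has closed graph and convex values. Hence for large $M$ and small $\bar\varepsilon$, every path is balanced at time $\tau$ after any starting time. An equilibrium is a constant path. $\square$

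For the rest of Section B, all paths are balanced $\varepsilon$-paths with $\varepsilon\le\bar\varepsilon$. A move is *blocked* if its score is more than $\varepsilon$ below that of another move of the same variable. Each mass $\zeta$ of each player satisfies $\dot\zeta\ge-\zeta$, and it satisfies $\dot\zeta\le\varepsilon-\zeta$ while all of its moves are blocked. Hence
$$\zeta(s+\Delta)\ge e^{-\Delta}\zeta(s)\quad\text{always},\tag{7}$$
$$\zeta(s+\Delta)\le e^{-\Delta}\zeta(s)+\varepsilon\quad\text{if its moves are blocked on }[s,s+\Delta].\tag{8}$$

### B.2 Alarms

An *alarm on a mass $\zeta$* adds four variables $R_1,\dots,R_4$ with nine moves in total. Each variable has an off-move with score 0. For $j=2,3,4$, the on-move of $R_j$ has score $R_{j-1}^+-R_{j-1}^-$. The variable $R_1$ has one on-move with score $R_4^--R_4^+$ and a second on-move, the *override*, with score $100(10^8\zeta-1)$.

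**Lemma 5.** *Suppose one player's mass $\zeta$ has an alarm, $\zeta(s_0)\ge1/8$, and $\dot\zeta\le\varepsilon-\zeta$ on $[s_0,\infty)$. Then the path eventually stays at a distance from $\mathrm{NE}(G)$ that is at least a positive constant depending only on $n$.*

*Proof.* Let $h_j\doteq R_j^+-R_j^-$, using that player's masses for $j=2,4$ and the opponent's for $j=1,3$. Extend the indices by $h_{j+4}\doteq-h_j$. By balance, $1\pm h_j$ is within $\kappa$ of $2R_j^\pm$ for $1\le j\le4$. Thus (7) and (8) give
$$1+h_j(s+\Delta)\ge e^{-\Delta}(1+h_j(s))-0.001\quad\text{always},\tag{9}$$
$$1-h_j(s+\Delta)\le e^{-\Delta}(1-h_j(s))+0.001\quad\text{if }h_{j-1}>\varepsilon\text{ on }[s,s+\Delta].\tag{10}$$
Inequality (10) always holds for $j=2,3,4$, and it holds for all $j$ while the override has score at most $-2$. While the override has score at least 2, its conclusion holds for $j=1$ unconditionally.

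*Loading.* Let $s_1$ be the first time at which $\zeta=1.02\cdot10^{-8}$. By (7), $s_1>s_0+16$, and until then the override has score at least 2. Applying (10) to $j=1,2,3,4$ in turn gives $h_j\ge0.95$ on $[s_0+4j,s_1]$. From time $s_1+0.05$ on, we have $\zeta\le0.98\cdot10^{-8}$, so the override has score at most $-2$. At that time, $h_1,\dots,h_4\ge0.8$ by (9).

*Cycling.* Say that the path is in *phase $j$* at time $s$ if, coordinatewise,
$$(h_j,h_{j+1},h_{j+2},h_{j+3})\ge(0.6,\ 0.5,\ 0.3,\ 0.01).$$
It is in phase 1 at time $s_1+0.05$. Suppose it is in phase $j$ at a time $s\ge s_1+0.05$, and let $s'$ be the next time at which $h_j=0.01$. Until then, (10) keeps $h_{j+1}$, $h_{j+2}$, and $h_{j+3}$, in turn, at most $0.001$ below their bounds. Hence (10) also applies to $h_{j+4}=-h_j$, and $s'$ is finite.

By (9), $e^{-(s'-s)}\le1.011/1.6<0.632$. By (10), at time $s'$,
$$(h_{j+1},h_{j+2},h_{j+3})\ge(0.68,\ 0.55,\ 0.37).$$
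By (9), these three values remain at least $(0.6,0.5,0.3)$ for another $0.03$ time units. By (10), $h_{j+4}$ meanwhile rises from $-0.01$ to at least $0.01$. The path is thus in phase $j+1$ at time $s'+0.03$, and $h_{j+1}\ge0.49$ on all of $[s,s'+0.03]$. By induction, $\max_j|h_j|\ge0.49$ forever.

*Equilibria.* In an equilibrium with $\zeta\le0.98\cdot10^{-8}$, the inequality $h_j>0$ implies $h_{j+1}>0$, because only best responses are played. Since $h_{j+4}=-h_j$, all $h_j$ vanish. The path eventually has $\zeta\le0.5\cdot10^{-8}$ and $\max_j|h_j|\ge0.49$, so it is bounded away from every equilibrium. $\square$

### B.3 Counters

Fix $\eta\in(0,\bar\varepsilon]$ and a mass $g$, called the *veto*. A *counter* with $L$ levels has variables $A_j,B_j$ for $1\le j\le L$ and $C_j$ for $2\le j\le L$. Each $A_j$ and $B_j$ has an off-move with score 0 and two on-moves, *set* and *hold*. With $b_j\doteq\eta-g-\sum_{l>j}C_l^+$, their scores are as follows.

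| Variable | Set | Hold |
|---|---|---|
| $A_j$ | $b_j-\sum_{l<j}B_l^-$ | $b_j-A_j^-$ |
| $B_j$ | $b_j-A_j^--\sum_{l<j}(A_l^++B_l^+)$ | $b_j-B_j^-$ |

The variable $C_j$ has an on-move with score 0 and two off-moves with scores $A_j^--\eta/2$ and $\eta/2-B_j^-$. The counter has $9L-3$ moves. Informally, to finish level $j$, the players must finish the lower levels, set $A_j$, clear the lower levels, set $B_j$, and finish the lower levels again.

**Lemma 6.** *In any equilibrium with $g=0$ for both players, $B_j^-=0$ for all $j$ and both players.*

*Proof.* Call a variable *full* if its off-mass is zero for both players. We show by induction on $j$ that, if $C_l^+=0$ for all $l>j$ and both players, then $A_l$ and $B_l$ are full for all $l\le j$. The case $j=L$ is the lemma.

Under this hypothesis, $b_j=\eta$. For $j=1$, the set-move of $A_1$ has score $\eta>0$, so $A_1$ is full, and then so is $B_1$.

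Let $j\ge2$ and $X\in\{A_j,B_j\}$. If one player has $X^-<\eta$, then the other's hold-move has positive score, so the other has $X^-=0$. The same argument then applies to the first player. Hence either $X$ is full or $X^-\ge\eta$ for both players.

Suppose $A_j$ is full and $B_j$ is not. Both off-moves of $C_j$ then have negative scores, so $C_j^+\ge1-\kappa$ for both players. All on-moves of $A_l$ and $B_l$ with $l<j$ have negative scores and are not played. The set-move of $B_j$ then has score $\eta$, so $B_j$ is full, a contradiction.

Thus $A_j$ is not full or $B_j$ is full. In both cases some off-move of $C_j$ has positive score, so $C_j^+=0$. By induction the lower levels are full, so the set-move of $A_j$ has score $\eta$. Therefore $A_j$ is full, and so is $B_j$. $\square$

We next bound the counter's speed on a path with $\varepsilon\ge\eta$. Call a mass *small* if it is at most $2\varepsilon$, and a set- or hold-move *available* if its score is at least $-\varepsilon$. Unavailable moves are blocked, and a move is available only if every mass subtracted in its score is small. Let $\Lambda\doteq\log(1/(7\varepsilon))\ge8$. By (7) and (8):

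- A mass that is at least $1/3$ at time $s$ is not small on $[s,s+\Lambda]$.
- If a player's on-moves of $X$ are unavailable for two time units, that player then has $X^-\ge1/3$.

Level $j$ is *reset* if some player has $A_l^-,B_l^-\ge1/3$ for all $l\le j$. It is *done* if, for some player, $B_l^-$ is small for all $l\le j$.

**Lemma 7.** *If level $j$ is reset at time $s$, then it is not done at any time in $[s+2,\ s+2^{j-1}\Lambda]$.*

*Proof.* Say that $X$ is *out* when $X^-$ is small for neither player. The off-masses of the player witnessing the reset are not small on $[s,s+\Lambda]$. Every on-move of $B_1,A_2,B_2,\dots,A_j,B_j$ subtracts one of them, so the opponent's on-moves of these variables are unavailable on this interval. These variables are therefore out on $[s+2,s+\Lambda]$. This proves the case $j=1$.

For $j\ge2$, we use the following observation for $X\in\{A_j,B_j\}$. If the set-move of $X$ is unavailable to both players on $[s+2,s')$, where $s'\ge s+4$, then $X$ is out on $[s+2,s'+\Lambda]$. Indeed, let $s''>s+\Lambda$ be the first time after $s+2$ at which $X$ is not out. Both on-moves are unavailable to both players from $s+2$ until $\min\{s',s''\}$. At that time both players have $X^-\ge1/3$, so $s''>\min\{s',s''\}+\Lambda$, as claimed.

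Let $\Lambda'\doteq2^{j-2}\Lambda$. By induction, level $j-1$ is not done on $[s+2,s+\Lambda']$. The set-move of $A_j$ is unavailable there, so $A_j$ is out there. Let $s'$ be the first time from $s+2$ on at which the set-move of $B_j$ is available to some player. Then $s'\ge s+\Lambda'$, and $B_j$ is out on $[s+2,s'+\Lambda]$. If $s'=\infty$, we are finished.

Otherwise, at time $s'$ some player has $A_l^+$ and $B_l^+$ small for all $l<j$, so level $j-1$ is reset. By induction it is not done on $[s'+2,s'+\Lambda']$. Hence level $j$ is not done on $[s+2,s+2\Lambda']$. $\square$

## C Barriers

### C.1 Proof of Theorem 2

**Theorem 2.** *Let $L\ge5$, $m\ge18L+20$, and $c>2^{(1-L)/2}$. For every pair of pooled MBAs with exponent $c$ and every $\beta>0$, there is an $m\times m$ game in which, under Bernoulli feedback, they fail with probability at least $\frac12-\beta$.*

*Proof.* Since $2^{(1-L)/2}\le1/4$, we may decrease $c$ to assume $c\le1/3$. Let $T_1$ be large, and set $s_1\doteq\log T_1$ and $\eta\doteq1/T_1$.

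*The games.* A variable $E$ has an off-move with score 0, and an on-move with score $\eta$ in $G_+$ and $-\eta$ in $G_-$. The games are otherwise identical and contain two *branches*, with vetoes $g=E^-$ and $g=E^+$, respectively. Each branch has a counter with $L$ levels, a variable $Z$, and an alarm on $Z^-$. The variable $Z$ has an off-move with score 0 and two on-moves:
$$\text{set: }\ \eta-g-\sum_{l\le L}B_l^-,\qquad\text{hold: }\ Z^+-\tfrac14-10^4g.$$
There are $2+2(9L+9)=18L+20$ moves.

*The players must guess.* The two games differ in one reward coordinate per player, by at most $2\eta$. All means lie in $[1/4,3/4]$. By the chain rule, the laws of the seed and the first $T_1$ rounds have relative entropy $O(\eta^2T_1)$, so their total variation distance vanishes as $T_1\to\infty$.

Let $\Omega$ be the event that player 1 has $E^-\ge1/2$ at time $s_1$. Then $\Pr_+(\Omega)+\Pr_-(\Omega^c)\ge1-o(1)$. In either game, (1) holds for all $T\ge\lfloor e^{-\tau}T_1\rfloor$ with probability $1-o(1)$. On this event, Lemmas 3 and 4 show that the path is balanced from $s_1$ on, and is a $CT^{-c}$-path from time $\log T$ on for every $T\ge T_1$. The constant $C\ge1$ does not depend on $T_1$. On $\Omega^c$, player 1 then has $E^+\ge1/3$.

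By symmetry, it suffices to prove failure in $G_+$ when these path properties hold and player 1 has $E^-\ge1/3$ at time $s_1$. We consider the branch with $g=E^-$. Set $\varepsilon\doteq CT_1^{-c}\ge\eta$, so that $\Lambda=cs_1-O(1)$.

*The counter is late.* Player 1's veto is not small on $[s_1,s_1+\Lambda]$, so player 2's set- and hold-moves in the counter are unavailable there. Level $L$ is therefore reset at time $s_1+2$. By Lemma 7, the set-move of $Z$ is unavailable to both players on
$$[s_1+4,\ s_1+2^{L-1}\Lambda].\tag{11}$$

By (7), player 1's veto is at least $e^{-8}/3$ on $[s_1,s_1+8]$, which blocks both of player 2's on-moves of $Z$. Player 2 thus has $Z^+\le0.06$ on $[s_1+3,s_1+8]$. This blocks player 1's hold-move, so player 1 also has $Z^+\le0.06$ at time $s_1+8$. Both hold-moves remain blocked while both masses are below $0.2$. By (8), both players therefore have $Z^+\le0.07$ from $s_1+8$ to the end of (11).

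*The tolerance runs out.* From a time $s_2=s_1/c+O(1)$ on, the path is an $(\eta/2)$-path, so both off-moves of $E$ are blocked. From $s_3\doteq s_2+15$ on, (8) gives $10^4g\le0.01$ for both players. Since $2^{L-1}c>1/c$, for large $T_1$ we have
$$s_1+8\le s_3\le s_1+2^{L-1}\Lambda.$$
Both players thus have $Z^+\le0.07$ at time $s_3$. Afterwards, a player's off-move of $Z$ is blocked whenever the opponent has $Z^+\ge0.27$.

*Failure.* Every equilibrium of $G_+$ has $g=0$. By Lemma 6, the set-move of $Z$ then has score $\eta>0$, so $Z^+\ge1-\kappa$ for both players. If neither mass $Z^+$ reaches $1/2$ after $s_3$, the players therefore fail.

Otherwise, let $s^*$ be the first time after $s_3$ at which one does, say that of player $i$. By (7), this mass is at least $0.3$ on $[s^*,s^*+\frac12]$. By (8), the opponent then has $Z^+\ge0.39$ at time $s^*+\frac12$. While both masses are at least $0.27$, both off-moves are blocked, and by (8) and balance neither mass can fall more than $3\kappa$ below its value at $s^*+\frac12$. Both off-moves thus remain blocked forever.

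Finally, by (7), player $i$ has $Z^-\ge(\frac12-\kappa)e^{-1/2}>1/8$ at time $s^*+\frac12$. Lemma 5 shows that the players fail. $\square$

### C.2 Proof of Theorem 3

**Theorem 3.** *For $m\ge20$, every continuous pair of MBAs fails, under exact feedback, on a nonempty open set of $m\times m$ games.*

*Proof.* For $\theta\in[-\frac12,\frac32]$, let $G_\theta$ have a variable $Z$ with off-score 0 and on-score $Z^+-\theta$, together with alarms on $Z^+$ and on $Z^-$. There are 20 moves. By Lemmas 3 and 4, we can fix $T$ and $\rho>0$ such that, for every $\theta$, play in any game within $\rho$ of $G_\theta$ is a balanced $\bar\varepsilon$-path of $G_\theta$ from time $\log T-30$ on. Write $Z_i^+$ for player $i$'s mass.

*The two masses are close.* Let $d\doteq Z_1^+-Z_2^+$ and $\Delta\doteq0.015$. By (7) and balance, each mass moves by at most $0.016$ within time $\Delta$. If $d(s)\ge0.04$, then $Z_2^+\le\theta-0.02$ or $Z_1^+\ge\theta+0.02$ at time $s$. Throughout $[s,s+\Delta]$, player 1's on-move is blocked in the first case, and player 2's off-move is blocked in the second. In both cases, (7), (8), and balance give
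$$0<d(s+\Delta)\le e^{-\Delta}d(s)+5\kappa\le d(s)-0.0005.$$
The case $d(s)\le-0.04$ is symmetric, and $|d(s)|<0.04$ implies $|d(s+\Delta)|<0.08$. After 2000 such steps, we obtain $|d(\log T)|\le0.08$.

*Crossing the fold.* Let $\varphi(\theta)$ be the value of $Z_1^+(\log T)$ in $G_\theta$. It is continuous in $\theta$, and (8) gives $\varphi(-\frac12)\ge0.99$ and $\varphi(\frac32)\le0.01$. Choose $\theta_1<\theta_2$ with $\varphi(\theta_1)=3/4$ and $\varphi(\theta_2)=1/4$.

Suppose $\theta_1\le1/2$. By continuity, in every game sufficiently close to $G_{\theta_1}$, both players have $Z^+\ge0.66$ and player 1 has $Z^-\ge1/8$ at time $\log T$. By (8) and balance, both masses $Z^+$ then stay above $0.65$, and both off-moves remain blocked forever. Lemma 5 applies to the alarm on $Z^-$.

Otherwise $\theta_2>1/2$. In every game sufficiently close to $G_{\theta_2}$, both players have $Z^+\le0.34$ and player 1 has $Z^+\ge1/8$. Both on-moves then remain blocked forever, and Lemma 5 applies to the alarm on $Z^+$.

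In either case, play in all games near some $G_\theta$ eventually keeps a fixed distance from $\mathrm{NE}(G_\theta)$. Since the equilibrium correspondence is upper hemicontinuous, the players fail throughout a neighborhood of $G_\theta$. $\square$

### C.3 Probability One

**Proposition 1.** *For $m\ge11$, every pair of pooled MBAs fails with positive probability in some $m\times m$ game under Bernoulli feedback.*

*Proof.* Let $G_\pm$ consist of a variable $E$, with off-score 0 and on-score $\pm\eta$, and an alarm on $E^-$. Fix $\eta>0$ so small that $C\|G_+-G_-\|\le\bar\varepsilon/2$, with $C$ from Lemma 3.

In $G_-$, almost surely the on-move of $E$ is eventually blocked. For large $T$, the following event therefore has positive probability: (1) holds from round $\lfloor e^{-\tau}T\rfloor$ through round $T$, and player 1 has $E^-\ge0.9$ at time $\log T$. The laws of the first $T$ rounds in the two games are equivalent, so the same set of histories has positive probability in $G_+$.

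Given such a history in $G_+$, Azuma's inequality shows that, with probability at least $1/2$, the noise accumulated after round $T$ is at most $(T')^{2/3}$ in every coordinate at every $T'>T$. For large $T$, Lemmas 3 and 4 then make play a balanced $\bar\varepsilon$-path of $G_+$ from time $\log T$ on.

In raw units, the observed advantage of the on-move of $E$ at $T'\ge4T$ is at least $\eta(1-2T/T')-O((T')^{-1/3})\ge\eta/3$. From round $4T$ on, the off-move therefore has probability at most $\gamma_T\le\bar\varepsilon/n$. By (7), player 1 still has $E^-\ge0.9/4>1/8$ at time $\log(4T)$, and Lemma 5 applies. $\square$

**Proposition 2.** *For every $m\ge2$, some pair of WMBAs learns every $m\times m$ game with probability one under every unbiased feedback.*

*Proof.* We use the epochs and exchanges of Section A.2, with action 1 in place of $z_{k,i}$ during the exchange. Each player also sends a rounding $\tilde z_i$ of $\bar p_{i,T_k}$, accurate to $\varepsilon$.

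Outside the exchange, a player follows its prescription only if it is defined and each action in its support has had observed gap at most $\sqrt\varepsilon$ at some time from $T_k$ on. Otherwise it plays a current leader in that round. An action that falls permanently behind is then eventually played only in exchanges, which have vanishing frequency. The algorithm is therefore a WMBA.

In a passive epoch, a player that is not ready acts as in Section A.2, and a ready player follows the leader. In an active epoch, let $S_i$ contain the actions with gap at most $\sqrt\varepsilon/2$ against $\tilde z_{-i}$ in $\hat G_k$. If some point of $W(\hat G_k,3\omega)$ is supported on $S_1\times S_2$, the players hold such a point closest to $\tilde{\mathbf z}$ for the rest of the epoch.

Otherwise they run the double oracle method [22]. They play an equilibrium of $\hat G_k$ restricted to $S_1\times S_2$ for one stage, add a best response to it to each $S_i$, and repeat. Within $2m-1\le D-2$ stages they reach an equilibrium of $\hat G_k$, which they then hold. All choices follow a common rule.

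By the Borel–Cantelli lemma, almost surely the noise bounds of the good event hold in all sufficiently late epochs. In those epochs, the prescriptions are followed. Indeed, the initial actions have observed gap at most $\sqrt\varepsilon$ at time $T_k$, and each added action has observed gap at most $5\varepsilon$ when it is added.

If some $\sigma_i=0$, all late epochs are passive, and $\bar{\mathbf p}_T$ approaches $\mathrm{NE}(G)$ as in Section A.3. Otherwise all late epochs are active, and each ends in a state satisfying (6).

For small $\alpha$, each polytope (2) of $G$ that is nonempty at level $\alpha$ is also nonempty at level 0, by compactness. Hoffman's error bound [18] then places each of its points within $O(\alpha)$ of the level-0 polytope, with a constant depending only on $G$. Hence, for large $k$, some equilibrium of $G$ lies within $O(\varepsilon_k)$ of $\mathbf z_k$, and so of $\tilde{\mathbf z}$. This equilibrium belongs to $W(\hat G_k,3\omega)$ and is supported on $S_1\times S_2$. The first case of the rule therefore applies, and $\|\mathbf z_{k+1}-\mathbf z_k\|=O(\varepsilon_k)$. These bounds are summable, so $\mathbf z_k$ converges to an equilibrium of $G$, and $\bar{\mathbf p}_T$ converges to the same point. $\square$
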